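# SAME POPULATION LOSS, DIFFERENT STATISTICAL RATE: CANCELLING THE NOISE OF FLOW MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two flow-matching couplings can assign the same population loss to every velocity field. We show that they can still have different nonparametric rates of generation. Consider data made of $N$ independent tokens in $\mathbb R^k$, and models that share weights across tokens. Under independent pairing, fitting $p$ orthonormal features has statistical cost of order $p$. For a class of token laws that includes every Gaussian smoothing of a bounded law, we construct a coupling with exactly the same path, velocity and loss whose cost is $O(p^\varepsilon)$, for any $\varepsilon>0$. One coupling serves all times and all sufficiently regular features. It needs $N$ polynomial in $p$, and polynomial growth is necessary. Consequently, for $k\ge3$ and large smoothness $s$, least squares on $m$ tokens attains squared Wasserstein risk $O(m^{-1+\varepsilon/(2s+k)})$. Under independent pairing, every estimator has worst-case risk $\Omega(m^{-1+(k-2)/(2s+k)})$. The construction makes the sampling fluctuations of the token cloud travel with the flow.

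## 1 INTRODUCTION

Flow matching trains an ODE by regression along segments between coupled source and target samples (Lipman et al., 2023). Anonymous (2027) showed that the coupling affects finite-sample generation risk even when the population objective is held fixed. That result concerns Gaussian endpoints and linear models. Its gain is a constant factor, and a nonlinear model can tell its couplings apart. A more basic question remains: *does the population loss, known for every model, determine the rate at which a general target is learned?*

It does not. We study data consisting of many tokens, such as the points of a point cloud, and models that apply one field to each token. Almost all regression noise of such models can be removed without changing the loss of *any* velocity field, including fields that read all tokens jointly.

We prove three results. First, one equivalent coupling lowers the cost of $p$ regular features from order $p$ to $O(p^\varepsilon)$. It is chosen before the model, and the token law needs no symmetry. Second, every suitably bounded pair correlation with positive fluctuation covariance is realized, up to a factor close to one, by a law on polynomially many tokens. The realization preserves equivalence exactly. Third, least squares under the resulting couplings beats the minimax Wasserstein rate of independent pairing, uniformly over a nonparametric class of targets.

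The mechanism is as follows. Equivalence forces the interpolated tokens to be independent at each time, so their empirical density fluctuates like white noise. Regression noise is the current that moves these fluctuations relative to the mean flow. Independent pairing refreshes the fine fluctuations rapidly. Our coupling carries the same fine fluctuations along the flow from source to target, so the fine part of the current disappears.

**Relation to prior work.** The closest work is Zhang & Zheng (2026), who study the same equivalence relation. They give a rotation coupling of Gaussian endpoints that removes the noise of a radial model, and local perturbations that change gradient variance for general models. They also derive invariants from the momentum balance of Tsimpos & Marzouk (2025). These results do not bound how much noise can be removed for a general target and an expressive model. Their squared-determinant perturbation also appears in Zhang (2026), and the operator goes back to John (1938). We use it in our correction step. Korotin & Pammer (2025) prove that the flow determines the coupling in ambient dimension one, under exponential moments.

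Transport couplings reduce variance by changing the flow (Pooladian et al., 2023; Tong et al., 2024). Antithetic or stratified tokens would change the joint law of the interpolated cloud. Our lower bound is the classical one (Niles-Weed & Berthet, 2022), which Gao et al. (2024) establish for flow-matching observations. Realizing prescribed correlations is a classical problem (Kuna et al., 2011). Here the realization must also preserve a continuum of $N$-token marginals.

## 2 EQUIVALENCE FOR ALL MODELS AND THE COST OF SHARED FEATURES

Let $\Pi$ be a law for $(X_0,X_1)$, where each endpoint consists of $N$ tokens in $\mathbb R^k$. With $t$ uniform on $[0,1]$ and independent of the endpoints, put

$$X_t=(1-t)X_0+tX_1,\qquad U=X_1-X_0,\qquad \mathcal L_\Pi(v)=\mathbb E|v(X_t,t)-U|^2 .$$

A signed measure on endpoint pairs is *invisible* if it integrates $\varphi(X_t)$ and $\varphi(X_t)U$ to zero, for every $t\in[0,1]$ and bounded $\varphi$. Two couplings are *equivalent* if their difference is invisible. They then have the same law of $X_t$ and the same $\mathbb E[U\mid X_t]$. Since

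$$\mathbb E|U|^2=2\mathbb E|X_0|^2+2\mathbb E|X_1|^2-4\mathbb E|X_{1/2}|^2, \tag{1}$$

their losses agree on every measurable field.

The reference coupling is $\Pi_0=\pi^{\otimes N}$. Writing $\gamma_d$ for the standard Gaussian density, we assume that $\pi$ has density

$$f=e^g\gamma_{2k},\qquad \|\nabla g\|_\infty\le A,\qquad \|\nabla^jg\|_\infty\le A'\quad(2\le j\le s), \tag{2}$$

for an integer $s\ge3$. When $g$ depends only on the target token, $\Pi_0$ is the usual independent pairing with Gaussian noise. If the target token law is a bounded law convolved with $\gamma_k$, then (2) holds for every $s$, because the derivatives of $g$ are cumulants of bounded variables. Other smoothing variances follow by rescaling (Appendix A.1).

Let $\rho_t$ and $v_t$ be the marginal and the velocity of one token, and let $r^i=U^i-v_t(X^i_t)$. For $\Pi$ equivalent to $\Pi_0$ and features $\psi_a:\mathbb R^k\to\mathbb R^k$, define

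$$\mathcal V_t(\psi)=\frac1N\,\mathbb E_\Pi\Big(\sum_{i=1}^N\psi(X_t^i)\cdot r^i\Big)^2,\qquad \mathcal S_t(\Pi)=\sum_{a=1}^p\mathcal V_t(\psi_a).$$

If the features are orthonormal in $L^2(\rho_t)$, then $\mathcal S_t/(nN)$ is the trace of the asymptotic covariance of well-specified least squares on $n$ pairs at time $t$. If they are the parameter derivatives of a shared network at the true field, then $\int_0^1\mathcal S_t\,dt$ is proportional to its total gradient variance.

**Proposition 1** (Baseline and limits). *Let $\psi_1,\dots,\psi_p$ be orthonormal in $L^2(\rho_t)$, and let $\Pi$ be equivalent to $\Pi_0$. There are $c,C>0$ and a ball $D$, depending only on $k$ and $A$, such that:*

1. *$cp\le\mathcal S_t(\Pi_0)\le Cp$.*
2. *If the span contains a nonzero constant, then $\mathcal S_t(\Pi)\ge c$.*
3. *If $\sum_a\psi_a\psi_a^\top\succeq c_0pI$ on $D$, then $\mathcal S_t(\Pi)\ge cc_0p-CN\sqrt p$.*

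*Proof.* Under $\pi$, the conditional covariance of $r^i$ lies between $cI$ and $CI$ (Appendix A.1). This gives the first claim. Applying (1) to $\sum_ie\cdot U^i$ shows that equivalence fixes $\mathcal V_t(e)$ for constant $e$. This invariance, observed by Zhang & Zheng (2026), gives the second.

For the third, put $\mathsf k(x,x')=\sum_a\psi_a(x)\psi_a(x')^\top$, so that

$$\mathcal S_t=N^{-1}\sum_{i,j}\mathbb E\,r^{i\top}\mathsf k(X^i_t,X^j_t)\,r^j .$$

The endpoint laws give $\mathbb E|r^i|^4\le C$, and equivalence gives $\mathbb E|r^i|^2\ge2c$. Hence $\mathbb E|r^i|^2\mathbf 1_D(X_t^i)\ge c$ for large $D$, which bounds the diagonal terms below. For $i\ne j$ the positions are independent, so $\mathbb E\|\mathsf k(X^i_t,X^j_t)\|_F^2=p$. By Cauchy–Schwarz, each off-diagonal expectation is $O(\sqrt p)$. □

## 3 AN EQUIVALENT COUPLING CANCELS ALMOST ALL NOISE

Write $\|\psi\|_{1,4}=\|\psi\|_{L^4(\rho_t)}+\|\nabla\psi\|_{L^4(\rho_t)}$.

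**Theorem 2** (Noise cancellation at fixed population loss). *Assume (2). There is an exponent $C_0=C_0(k,A)$, and there are constants $C,H_0$ depending on $k,s,A,A'$, with the following property. For $H\ge H_0$ and $N\ge H^{C_0}$, some coupling $\Pi$ equivalent to $\Pi_0$ satisfies*

$$\sum_a\mathcal V_t(\psi_a)\le CH^{3k/s}\|\Gamma\|_{\rm op}+\frac CH\sum_a\|\psi_a\|_{1,4}^2 \tag{3}$$

*for every $t\in[0,1]$ and every finite family $(\psi_a)$, where $\Gamma$ is its Gram matrix in $L^2(\rho_t)$. Moreover,*

$$\mathcal V_t(\psi)\le C(\log H)^3\|\psi\|^2_{L^2(\rho_t)}\qquad\text{for all }\psi. \tag{4}$$

*Each token pair still has law $\pi$, and $d\Pi/d\Pi_0$ is positive and bounded.*

Under $\Pi_0$, the left side of (3) is comparable to $\operatorname{tr}\Gamma$. The theorem essentially replaces the trace by the largest eigenvalue.

*Proof sketch.* We first design the Gaussian field that describes the fluctuations of the token pairs. In coordinates moving with the flow, we rotate the density modes with frequencies between $H^{2/s}$ and $H$ into a time-independent white noise. The rotation is completed before the training interval begins and is undone after it ends. It preserves the law of the density at each time, and the current in that band can then be removed.

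A Fourier extension lifts this modification to endpoint space, with errors smaller than every power of $1/H$. Division by products of $2\times2$ minors makes the resulting pair correlation exactly invisible. Theorem 4 turns it into a coupling. Appendices C and D give the proof. □

**Corollary 3** (From $p$ to $p^\varepsilon$). *Suppose (2) holds for every $s$, with $A'$ allowed to depend on $s$. Fix $b,\varepsilon>0$. For all large $p$ and all $N\ge p^{C_0(2b+1)}$, one coupling equivalent to $\Pi_0$ has*

$$\mathcal S_t(\Pi)\le Cp^\varepsilon$$

*for every $t$ and every orthonormal family of $p$ features with $\|\psi_a\|_{1,4}\le p^b$.*

*Proof.* Take $H=p^{2b+1}$ and $s\ge 3k(2b+1)/\varepsilon$ in (3). □

Continuous splines on a uniform grid satisfy the hypotheses of both Corollary 3 and Proposition 1(3), provided the grid covers a fixed neighborhood of $D$ and the splines vanish on its boundary. For them, a polynomial number of tokens is therefore both sufficient and necessary to change the order of the cost.

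## 4 POSITIVE COVARIANCE SUFFICES FOR EXACT REALIZATION

A symmetric kernel $\kappa$ is *centered* if $\int\kappa(z,z')\,\pi(dz')=0$ for every $z$. Write $z^{(ij)}$ for $(z_1,\dots,z_N)$ with entries $i$ and $j$ deleted.

**Theorem 4** (Realization of a pair correlation). *There are absolute constants $B_0,C_1$ such that the following holds for $B\ge B_0$, $N=\lceil B^{C_1}\rceil$ and any probability measure $\pi$. Let $a$ be vector valued, with $\mathbb E_\pi a=0$, $\mathbb E_\pi aa^\top=I$ and $|a|\le B$. Let $\kappa$ be centered, and suppose that a symmetric matrix $\mathsf K$ satisfies*

$$|\kappa(z,z')-a(z)^\top\mathsf K\,a(z')|\le N^{-2},\qquad B^{-1}I\preceq I+\mathsf K\preceq BI .$$

*Then there is a bounded symmetric function $h$ of $N-2$ variables, with $\mathbb Eh=1+O(1/B)$, such that*

$$F=1+\frac1N\sum_{i<j}\kappa(z_i,z_j)\,h(z^{(ij)}) \tag{5}$$

*is a positive probability density relative to $\pi^{\otimes N}$.*

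The form (5) has two consequences. First, suppose that $\kappa\,\pi\otimes\pi$ is invisible on two tokens. Integrating over $z_i,z_j$ first shows that every summand is invisible on $N$ tokens. Thus $F\Pi_0$ is exactly equivalent to $\Pi_0$.

Second, the one-token marginals are $\pi$, and the two-token density is exactly $1+N^{-1}(\mathbb Eh)\kappa$. For centered $u$, this gives

$$\operatorname{Var}_F\Big(N^{-1/2}\sum_iu(z_i)\Big)=\|u\|^2+\tfrac{N-1}{N}(\mathbb Eh)\,\langle u,\kappa u\rangle , \tag{6}$$

with norm and inner product in $L^2(\pi)$.

*Proof sketch.* On functions of $N^{-1/2}\sum_i a(z_i)$, the sum in (5) approximates a Gaussian conjugate of the operator $\frac12\operatorname{tr}(\mathsf K\nabla^2)$. This operator moves a Gaussian density along the covariances $I+\lambda\mathsf K$. We integrate along that path with damped tails. A small amount of mass left at each $\lambda$ absorbs the approximation error pointwise. See Appendix B. □

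## 5 THE POPULATION LOSS DOES NOT DETERMINE THE RATE OF GENERATION

Let $\mathcal N_s$ consist of the laws $\nu=e^g\gamma_k$ such that $g$ is constant outside the unit ball and $\|\nabla^jg\|_\infty\le A$ for $1\le j\le s$. The source is $\gamma_k^{\otimes N}$ and the target is $\nu^{\otimes N}$. Let $v^\nu$ be the token velocity under independent pairing.

The learner receives $n$ independent triples $(X_0,X_1,t)$, containing $m=nN$ target tokens. It minimizes the usual empirical loss, averaged over tokens, over the shared fields $\{v^{\nu'}:\nu'\in\mathcal N_s\}$. Any measurable minimizer with tolerance $1/m$ is allowed. Exact integration then generates a law $\widehat P$, with terminal risk

$$\mathfrak R=N^{-1}\,\mathbb E\,W_2^2(\widehat P,\nu^{\otimes N}).$$

**Theorem 5** (Different rates at identical population loss). *Fix $k\ge3$, $A>0$ and $\varepsilon,\tau\in(0,1/2]$. There is $s_0$ such that the following holds for every $s\ge s_0$, whenever $m$ is large and $\min(n,N)\ge m^\tau$.*

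1. *Under independent pairing, every estimator $\widehat P$ satisfies*
$$\sup_{\nu\in\mathcal N_s}\mathfrak R\ \ge\ c\,m^{-1+(k-2)/(2s+k)} .$$
2. *For every $\nu\in\mathcal N_s$ there is a coupling, equivalent to independent pairing, under which the least-squares learner satisfies*
$$\mathfrak R\ \le\ C\,m^{-1+\varepsilon/(2s+k)} .$$

*The constants $c,C>0$ do not depend on $\nu$, $n$ or $N$.*

The dimension term $k-2$ in the exponent becomes $\varepsilon$. The target tokens remain exactly independent samples from $\nu$, the flow is exactly as curved as before, and the irreducible loss is unchanged.

*Proof sketch.* The lower bound follows from Assouad's lemma. For the upper bound, we expand the regression noise in a space–time basis. Inequality (3) removes the cost of the fine spatial modes. Smoothness in time and in the tails leaves few other modes. At each time the positions are independent, so ordinary concentration controls the design. See Appendix E. □

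## 6 LIMITATIONS AND CONCLUSION

These are oracle results, as in Anonymous (2027): the coupling depends on the target. By Theorem 5(1), the same gain cannot come from re-pairing the $m$ training tokens without further information. We give no efficient sampler. The target tokens are independent, and the models that benefit share their weights. The exponent $C_0$ is not optimized, so Theorem 5 needs high smoothness, where both rates are close to parametric. Dependent tokens, low smoothness and the sharp number of tokens remain open.

In this setting, the population loss determines neither the order of the statistical cost nor the exponent of the generation risk. Fine-scale regression noise can be cancelled without straightening the flow.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. The appendices prove Theorems 2, 4 and 5.

## AI USE STATEMENT

An AI system developed the results and wrote the manuscript. The proofs have not been formally verified or independently refereed.

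## A COORDINATES, CONVENTIONS, AND PROOF DEPENDENCIES

Appendix B is independent of the others. Appendix C constructs a Gaussian field. Appendix D combines the two to prove Theorem 2, from which Appendix E derives Theorem 5.

### A.1 Angular time

Put $\varsigma=\sqrt{(1-t)^2+t^2}$ and $(\cos\theta,\sin\theta)=(1-t,t)/\varsigma$. For endpoints $z=(z_0,z_1)$, define

$$Z_\theta=z_0\cos\theta+z_1\sin\theta,\qquad V_\theta=\partial_\theta Z_\theta .$$

Then $X_t=\varsigma Z_\theta$, $U=\varsigma'Z_\theta+V_\theta/\varsigma$ and $d\theta/dt=\varsigma^{-2}\in[1,2]$. We may therefore work with $(Z_\theta,V_\theta)$ for $\theta\in[0,\pi/2]$, at the cost of bounded factors. Multiplying $X_1$ by a positive constant changes only $\varsigma$, the time change and these factors.

Let $\bar\rho_\theta$ be the density of $Z_\theta$ under $\pi$, and let $\bar w_\theta(x)=\mathbb E_\pi[V_\theta\mid Z_\theta=x]$. The conditional density of $V_\theta$ is proportional to $\gamma_k$ times the exponential of an $A$-Lipschitz function. Its moments are thus uniformly bounded, and its covariance is uniformly positive definite. The noise of a feature is

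$$u_\psi(z)=\psi(Z_\theta)\cdot(V_\theta-\bar w_\theta(Z_\theta)).$$

### A.2 The visible cone

We use $\widehat F(\zeta)=\int Fe^{-i\zeta\cdot z}dz$. For $\zeta\in\mathbb R^d\times\mathbb R^d$ and an angle $\theta$, write

$$\zeta\cdot z=\xi\cdot Z_\theta+\eta\cdot V_\theta .$$

Choose $\theta=\theta(\zeta)$ to maximize $|\xi|$, so that $\xi\cdot\eta=0$. On the open cone $|\eta|<|\xi|$, this angle is smooth modulo $\pi$ and homogeneous of degree zero. Let $\mathcal C_d=\{\eta=0\}$. A compactly supported function whose Fourier transform vanishes on $\mathcal C_d$, together with its gradient, is invisible.

### A.3 Asymptotic conventions

Set

$$R=\sqrt{C_R\log H},\qquad \ell=RH^{1/s},\qquad \Lambda=H^{2/s}.$$

Here $C_R$ is a large absolute constant, so that $\pi(|z|>R/16)\le H^{-4}$ for large $H$. The ball of radius $r$ about zero is $B_r$. The cutoff $\chi$ is smooth, radial and nonincreasing, equals one on $B_1$, and vanishes outside $B_2$.

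A function is *slow* if $|\partial^\alpha F|\le C_\alpha H^C\ell^{|\alpha|}$ for all $\alpha$. A number is *negligible* if it is $O(H^{-M})$ for every $M$. A function is negligible if all its Schwartz seminorms are. For random fields, pointwise size means standard deviation. We write $\approx$ for equality up to a negligible term.

Constants in exponents $H^C$, in radii $CR$ and in frequency windows depend only on $k$ and $A$. Other constants may also depend on $s$ and $A'$.

We use non-stationary phase (Hörmander, 1990, §7.7). Let $a$ be compactly supported and $\phi$ real. Suppose that on $\operatorname{supp}a$ we have $|\nabla\phi|\ge\mu$, $|\partial^\alpha\phi|\le C_\alpha\mu L^{|\alpha|-1}$ for $|\alpha|\ge1$, and $|\partial^\alpha a|\le C_\alpha A_0L^{|\alpha|}$. Repeated integration by parts gives

$$\Big|\int ae^{i\phi}\Big|\le C_MA_0\operatorname{vol}(\operatorname{supp}a)\,(L/\mu)^M. \tag{7}$$

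Taking $L=1/\lambda$ and $\mu=|z|/2$ gives the following consequence.

**Localization.** Let $\Lambda/C\le\lambda\le H^C$. Let $a$ be supported on $|\zeta|\asymp\lambda$, with $|\partial^\alpha a|\le C_\alpha H^C\lambda^{-|\alpha|}$. If $|\partial^\alpha\phi|\le C_\alpha R\lambda^{1-|\alpha|}$ there for $|\alpha|\ge1$, then

$$z\mapsto\int a(\zeta)e^{i(z\cdot\zeta+\phi(\zeta))}d\zeta\quad\text{is negligible outside }B_{CR}. \tag{8}$$

## B PROOF OF THE REALIZATION THEOREM

Write $a_i=a(z_i)$. The dimension of $a$ equals $\mathbb E|a|^2\le B^2$. In this appendix, $O_*(x)$ means at most $B^Cx$ in absolute value, with $C$ absolute and independent of $C_1$. We choose $C_1$ large and then $B_0$ large.

### B.1 A damped Gaussian path

Put $Y=N^{-1/2}\sum_ia_i$ and $S=N^{-1}\sum_ia_ia_i^\top$. For $\lambda\in[0,1]$ and $T\in\{B^5/2,B^5\}$, define

$$\Sigma=I+\lambda\mathsf K,\qquad Q=Y^\top\Sigma^{-1}Y,$$
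$$u_\lambda=(\det\Sigma)^{-1/2}e^{-Q/2-Q^2/T},\qquad \bar u_\lambda=(1+4Q/T)\,u_\lambda .$$

Then $\nabla_Yu_\lambda=-\Sigma^{-1}Y\bar u_\lambda$ and $\partial_\lambda Q=-Y^\top\Sigma^{-1}\mathsf K\Sigma^{-1}Y$. One more differentiation gives

$$\partial_\lambda\bar u_\lambda=\tfrac12\operatorname{tr}(\mathsf K\nabla^2u_\lambda). \tag{9}$$

Let

$$\Theta=\exp\big(|Y|^2/2-N^{1/4}\|S-I\|_F^2\big),\qquad h_\lambda=\Theta u_\lambda,\qquad \bar h_\lambda=\Theta\bar u_\lambda .$$

Define $h_\lambda^{(ij)}$ by omitting terms $i,j$ from $Y$ and $S$, keeping the normalizations. Set

$$\mathcal Ah_\lambda=\frac1N\sum_{i<j}\kappa(z_i,z_j)\,h_\lambda^{(ij)} .$$

### B.2 A pointwise estimate

We claim that, at every configuration,

$$|\mathcal Ah_\lambda-\partial_\lambda\bar h_\lambda|\le B^{-1}\bar h_\lambda+e^{-B}. \tag{10}$$

Call a configuration *good* if $|Y|\le B^4$ and $\|S-I\|_F\le N^{-1/10}$. Since $Q\ge|Y|^2/B$,

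$$\log h_\lambda\le |Y|^2/2-|Y|^4/B^7+B^3-N^{1/4}\|S-I\|_F^2 .$$

In a configuration that is not good, either $|Y|\ge B^4/2$ or $\|S-I\|_F\ge N^{-1/10}/2$, both before and after deleting two terms. In either case $h_\lambda$ and $h_\lambda^{(ij)}$ are at most $e^{-B^7}$. All other factors on the left of (10) are polynomial in $B$, so (10) holds.

For a good configuration, put $P(Y)=|Y|^2/2+\log u_\lambda(Y)$ and $M=\nabla^2P+\nabla P\nabla P^\top$. The quartic polynomial $P$ has derivatives $O_*(1)$ near $Y$. Deleting $i,j$ changes the penalty exponent by

$$2N^{-3/4}\big(a_i^\top(S-I)a_i+a_j^\top(S-I)a_j\big)+O_*(N^{-7/4}).$$

Taylor expansion therefore gives

$$\frac{h^{(ij)}_\lambda}{h_\lambda}=1-\frac{\nabla P\cdot(a_i+a_j)}{\sqrt N}+\frac{a_i^\top Ma_j}N+e_i+e_j+O_*(N^{-5/4}), \tag{11}$$

where $e_i=O_*(N^{-3/4})$ does not depend on the choice of $j$.

Replacing $\kappa$ by $a_i^\top\mathsf Ka_j$ changes $\mathcal Ah_\lambda/h_\lambda$ by $O(1/N)$. Because $\sum_{j\ne i}a_j=\sqrt NY-a_i$, the terms $e_i,e_j$ contribute $O_*(N^{-1/4})$. So does the remainder in (11). Hence

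$$\frac{\mathcal Ah_\lambda}{h_\lambda}=\tfrac12\big(Y^\top\mathsf KY-\operatorname{tr}\mathsf KS\big)-Y^\top\mathsf KS\nabla P+\tfrac12\operatorname{tr}(\mathsf KSMS)+O_*(N^{-1/4}).$$

Replacing $S$ by $I$ costs $O_*(N^{-1/10})$ and turns the main term into $\frac12\operatorname{tr}(\mathsf K\nabla^2u_\lambda)/u_\lambda$. Now (9) and $h_\lambda\le\bar h_\lambda$ prove (10).

### B.3 Positivity and mass

Take $T=B^5$ and $\omega(\lambda)=(1-B^{-1})e^{-\lambda/B}$. Define

$$h(z^{(ij)})=\int_0^1\omega(\lambda)\,h_\lambda^{(ij)}\,d\lambda .$$

We have $\bar h_0\le(1+4Q/T)e^{-Q^2/T}\le e^{4/T}$. By (10),

$$F\ge1+\int_0^1\partial_\lambda(\omega\bar h_\lambda)\,d\lambda-e^{-B}\ge1-(1-B^{-1})e^{4/T}-e^{-B}>0 .$$

Since $\kappa$ is centered, $\mathbb E\mathcal Ah_\lambda=0$ under $\pi^{\otimes N}$. Thus $\mathbb EF=1$.

It remains to estimate $\mathbb Eh$. For both values of $T$,

$$e^{4/T}\ge\mathbb E\bar h_0\ge1-N^{1/4}\mathbb E\|S-I\|_F^2-\mathbb E|Y|^4/T=1-O(1/B),$$

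because $\mathbb E\|S-I\|_F^2\le B^4/N$ and $\mathbb E|Y|^4\le4B^4$. Taking expectations in (10) and applying Gronwall's inequality gives $\mathbb E\bar h_\lambda=1+O(1/B)$.

Displaying $T$ as a superscript, the inequality $(1+8Q/T)e^{-Q^2/T}\le e^{16/T}$ gives

$$e^{-16/T}\,\bar h_\lambda^{[T/2]}\le h^{[T]}_\lambda\le\bar h^{[T]}_\lambda .$$

So $\mathbb Eh_\lambda=1+O(1/B)$ for $T=B^5$. By (11) and the bound off the good set, the same holds for $h_\lambda^{(ij)}$, and hence for $h$. □

## C GAUSSIAN FLUCTUATIONS THAT TRAVEL WITH THE FLOW

**Proposition 6.** *For large $H$ there is a centered Gaussian field $G$ on $\mathbb R^{2k}$ with*

$$\operatorname{Cov}(G(u),G(u'))=\int uu'f+\iint u(z)u'(z')K_0(z,z')\,dz\,dz',$$

*and with the following properties.*

*(a) The kernel satisfies $|\partial^\alpha K_0|\le C_\alpha H^{C(1+|\alpha|)}$ and is negligible outside $B_{CR}$. Also $\widehat K_0=0$ on $B_{\Lambda/C}$.*

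*(b) The number $\sup_{\mathcal C_{2k}}(|\widehat K_0|+|\nabla\widehat K_0|)$ is negligible.*

*(c) For $\theta\in[0,\pi/2]$, the bounds (3) and (4) hold with $\operatorname{Var}G(u_\psi)$ in place of $\mathcal V_t(\psi)$, for features supported in a ball $B_{O(R)}$.*

### C.1 A smooth reference and its flow

Mollify $g$ at scale $H^{-1/s}$, using a kernel in $C_c^\infty$ with vanishing moments of orders $1,\dots,s-1$. The result $\tilde g$ satisfies

$$\|\tilde g-g\|_\infty\le C/H,\qquad\|\nabla\tilde g\|_\infty\le A+1,\qquad\|\nabla^{j+1}\tilde g\|_\infty\le C_jH^{j/s}.$$

Put

$$f_1=\chi(z/R)\,e^{\tilde g-\|\tilde g-g\|_\infty}\gamma_{2k}\le f .$$

Then $\mathbb E_\pi(1-f_1/f)^2\le CH^{-2}$.

Let $\rho_\theta$ be the density of $Z_\theta$ under $f_1$, and $w_\theta$ the conditional mean of $V_\theta$. They satisfy $\partial_\theta\rho_\theta+\operatorname{div}(\rho_\theta w_\theta)=0$. For $|x|\le R/2$, factor $\gamma_k(x)$ and the value of $e^{\tilde g}$ at $V_\theta=0$ out of the conditional integral. What remains lies between two positive constants. Differentiating under the integral gives, on this ball,

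$$\rho_\theta\asymp\bar\rho_\theta\ge H^{-C},\qquad|\nabla\log\rho_\theta|\le CR,\qquad|w_\theta-\bar w_\theta|\le C/H,$$
$$|\partial^\alpha_{x,\theta}w|+|\partial^\alpha_{x,\theta}\nabla_xw|\le C_\alpha\ell^{|\alpha|}.$$

The functions $\rho_\theta^{\pm1/2}$ are slow. The bounds on $w$ and $\nabla_xw$ themselves depend only on $k$ and $A$.

Let $\mathcal I=(-\pi/8,5\pi/8)$. For $\theta\in\mathcal I$, let $\Phi_\theta$ be the flow of $w$ started from $B_{R/3}$ at angle zero, and let $\Psi_\theta$ be its inverse. The speed is bounded, so the flow stays in $B_{R/2}$. Differentiating the ODE and applying Gronwall's inequality gives

$$|\partial^\alpha\Phi|+|\partial^\alpha\Psi|\le C_\alpha\ell^{|\alpha|-1}\qquad(|\alpha|\ge1),$$

with first-derivative bounds depending only on $k$ and $A$. The map $\Psi_\theta$ pushes $\rho_\theta$ to $\rho:=\rho_0$.

Let $W_1,W_2$ be independent white noises with intensities $f_1$ and $f-f_1$. The density and the relative current of $W_1$ are

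$$\sigma^E_\theta(\varphi)=W_1(\varphi(Z_\theta)),\qquad j^E_\theta(\psi)=W_1\big(\psi(Z_\theta)\cdot(V_\theta-w_\theta(Z_\theta))\big).$$

They are uncorrelated at each $\theta$. Their versions in moving coordinates are defined by

$$\sigma_\theta(\varphi\circ\Phi_\theta)=\sigma_\theta^E(\varphi),\qquad j_\theta(\tilde\psi)=j_\theta^E(\psi),\qquad\tilde\psi=D\Phi_\theta^\top\,\psi\circ\Phi_\theta .$$

Then $\sigma_\theta$ is white noise with intensity $\rho$, and

$$\partial_\theta\sigma+\operatorname{div}j=0,\qquad\operatorname{Var}j_\theta(\psi)\le C\|\psi\|_{L^2(\rho)}^2 .$$

### C.2 Band multipliers

Embed $B_{R/3}$ in the torus $\mathbb T=[-R,R]^k$, with orthonormal basis $e_l\propto e^{il\cdot y}$, $l\in(\pi/R)\mathbb Z^k$. For $i=0,\dots,3$, choose a smooth $b_i$ with values in $[0,1]$ and uniformly bounded derivatives, equal to one on $B_{R/8+3i}$ and supported in $B_{R/8+3i+1}$. Write $b=b_2$. Define the Fourier multipliers

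$$q(l)=\chi(l/H)-\chi(l/\Lambda),\qquad\vartheta(l)=\chi(l/4H)-\chi(4l/\Lambda).$$

A *band multiplier* is $q$ or $\vartheta$ times a smooth homogeneous function of degree $0$ or $-1$. Its dyadic piece at frequency $\lambda$ has kernel $O(\lambda^k(1+\lambda|y|)^{-M})$ for every $M$, with corresponding derivative bounds. The full kernel thus has $L^1$ norm $O(\log H)$ and is negligible beyond distance $1/R$. Over that distance $\rho$ changes by a bounded factor. Hence band multipliers, restricted to $B_{R/3}$, have norm $O(\log H)$ on $L^2(\rho)$.

A *wave* is a product $ae_l$ with $a$ slow and $|l|\le2H$. A band multiplier maps it to a wave with the same $l$, since it convolves $a$ with a modulated kernel. The spectrum of $a$ is negligible beyond $\Lambda/4$. A band multiplier that equals one within $\Lambda/4$ of $l$ therefore changes the wave negligibly.

### C.3 Freezing the density

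Take $\alpha\in C_c^\infty(\mathcal I)$ equal to one near $[0,\pi/2]$, and put

$$\beta_\theta(l)=\alpha(\theta)\arccos(1-q(l)).$$

Functions of $\beta$ act as Fourier multipliers. With new independent standard white noises $W',W''$ on $\mathbb T$, define

$$Y=b\rho^{-1/2}\sigma+\sqrt{1-b^2}\,W',\qquad Y^*=(\cos\beta)Y+(\sin\beta)W'',$$
$$\delta\sigma=b\rho^{1/2}(Y^*-Y).$$

At each angle, $Y$ and $Y^*$ are standard white noises. The field $\sigma-b\rho^{1/2}Y$ is independent of $(Y,W'')$, and so is the part of $\sigma^E$ outside the chart. Therefore $\sigma^*=\sigma+\delta\sigma$, left unchanged outside the chart, has exactly the law of $\sigma$.

Differentiating gives

$$\partial_\theta\delta\sigma=b\rho^{1/2}\Big[(1-\cos\beta)(b\rho^{-1/2}\operatorname{div}j)+(\partial_\theta\beta)\big((\cos\beta)W''-(\sin\beta)Y\big)\Big].$$

Define $j^*=j+\delta j$, where

$$\delta j=-b_3\Big[\nabla\Delta^{-1}\vartheta\,\partial_\theta\delta\sigma+\alpha\,(I-\nabla\Delta^{-1}\operatorname{div})\,q\,(bj)\Big].$$

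The second term in this bracket is divergence free. The bracket is negligible on $\operatorname{supp}\nabla b_3$ by the kernel bounds. Also $\vartheta\,\partial_\theta\delta\sigma\approx\partial_\theta\delta\sigma$, since the latter is a sum of waves with $\Lambda\le|l|\le2H$. Thus

$$\partial_\theta\delta\sigma+\operatorname{div}\delta j\approx0. \tag{12}$$

At a fixed angle, $j^*$ is a linear function of $j$ and $(\cos\beta)W''-(\sin\beta)Y$. Both are uncorrelated with $\sigma^*$. We obtain the exact identities

$$\operatorname{Cov}(\sigma^*_\theta,\sigma^*_\theta)=\operatorname{Cov}(\sigma_\theta,\sigma_\theta),\qquad\operatorname{Cov}(j^*_\theta,\sigma^*_\theta)=0. \tag{13}$$

### C.4 The current cancels in the band

For $\theta\in[0,\pi/2]$, we have $\partial_\theta\beta=0$ and $1-\cos\beta=q$. Taking adjoints gives $\delta j(\psi)=-j(\mathsf R\psi)$, where

$$\mathsf R\psi=\nabla\big[b\rho^{-1/2}q(b\rho^{1/2}\phi)\big]+b\,q(I-\nabla\Delta^{-1}\operatorname{div})(b_3\psi),\qquad\phi=\Delta^{-1}\operatorname{div}\vartheta(b_3\psi).$$

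Expand the gradient, and use $|\nabla\log\rho|\le CR$ and $|q|\le1$. In $L^2(\rho;B_{R/3})$, the first term is at most $CR\|\phi\|+C\|\nabla\phi\|$. The multiplier bounds then show that $\mathsf R$ has norm $O(R\log H)$. Hence

$$\operatorname{Var}\delta j(\psi)+\operatorname{Var}j^*(\psi)\le C(\log H)^3\|\psi\|^2_{L^2(\rho)}. \tag{14}$$

Now take $\psi=b_1\rho^{-1/2}e_l\,e$, with $e$ a unit vector and $4\Lambda\le|l|\le H/2$. Then $\phi$ is a wave that is negligible wherever $b\ne1$, and $q$ and $\vartheta$ act as the identity up to negligible errors. So $\mathsf R\psi\approx\nabla\phi+(\psi-\nabla\phi)=\psi$. That is,

$$j^*(b_1\rho^{-1/2}e_l\,e)\approx0\qquad(4\Lambda\le|l|\le H/2). \tag{15}$$

### C.5 Lifting to endpoint space

Return to the original coordinates, and put $\delta\mathsf m^E=w\,\delta\sigma^E+\delta j^E$. By (12), $\partial_\theta\delta\sigma^E+\operatorname{div}\delta\mathsf m^E\approx0$.

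Expand the multipliers $q$, $1-\cos\beta$, $\sin\beta$ and $\partial_\theta\beta$ in the basis $e_l$. This writes $\delta\sigma^E$ and $\delta\mathsf m^E$ as sums of at most $H^C$ terms

$$c(\theta)\,a(x,\theta)\,e^{il\cdot\Psi_\theta(x)},\qquad\Lambda\le|l|\le2H. \tag{16}$$

Here $a$ is slow and supported in $B_{R/2}\times\operatorname{supp}\alpha$. The coefficient $c$ has one of two forms. Either it comes from $W'$ or $W''$, does not depend on $\theta$, and has bounded variance, or

$$c(\theta)=W_1\big(a'(\theta;z')\,e^{-il\cdot\Psi_\theta(Z_\theta(z'))}\big),\qquad|\partial_\theta^ja'|\le C_jH^C(R\ell)^j\quad(z'\in B_{2R}).$$

In the second case, all estimates below are made for fixed $z'$. They persist under differentiation in $z'$, at a cost $H^C$ per derivative.

Two applications of (7) locate the spectrum of (16).

- In $x$, we have $|\nabla(l\cdot\Psi)|\asymp|l|$. Taking $L=\ell$, the spatial transform is negligible outside $|l|/C\le|\xi|\le C|l|$.
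- In $\theta$, the total phase has derivative $O(R|l|)$. Taking $L=R\ell$, the angular Fourier modes $e^{i\omega\theta}$ with $|\omega|>CR|l|$ have negligible sum.

Choose an even cutoff $\Upsilon$, compactly supported in $\{|\eta|<|\xi|,\ \theta(\zeta)\in\mathcal I\}$ and equal to one near $\{\eta=0,\ \theta\in\operatorname{supp}\alpha,\ 1/C\le|\xi|\le C\}$. Let $\sigma^l,\mathsf m^l$ collect the terms (16) with index $l$. Define the real random function $\delta G$ by

$$\widehat{\delta G}(\zeta)=\sum_l\Upsilon(\zeta/|l|)\big[\widehat{\sigma^l_\theta}(\xi)-i\eta\cdot\widehat{\mathsf m^l_\theta}(\xi)\big], \tag{17}$$

where $\theta,\xi,\eta$ are the functions of $\zeta$ from A.2.

*Marginals.* We claim that, at every angle in an interval of length $\pi$ containing $\mathcal I$,

$$\int\delta G\,dV_\theta\approx\delta\sigma_\theta^E,\qquad\int V_\theta\,\delta G\,dV_\theta\approx\delta\mathsf m^E_\theta. \tag{18}$$

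By the spatial estimate, the cutoffs change the value and the gradient of (17) on $\mathcal C_k$ negligibly. The value gives the first relation. For the second, fix the angle and differentiate in $\eta$. In directions orthogonal to $\xi$, the derivative is $-i\widehat{\delta\mathsf m^E}$ by construction. Moving $\eta$ by $\epsilon\xi$ changes $\theta(\zeta)$ by $\epsilon+O(\epsilon^2)$. That derivative is therefore $\partial_\theta\widehat{\delta\sigma^E}\approx-i\xi\cdot\widehat{\delta\mathsf m^E}$, as required.

*Support.* Insert the angular Fourier series and the spatial Fourier integral into (17). Up to negligible terms, the phases are $\omega\theta(\zeta)-x\cdot\xi(\zeta)$, with $|\omega|\le CR|l|$, $|x|\le R$ and $|\zeta|\asymp|l|$. By (8), $\delta G$ is negligible outside $B_{CR}$. Its spectrum lies in $\Lambda/C\le|\zeta|\le CH$, so its derivatives of order $j$ are $O(H^{C(1+j)})$.

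### C.6 Proof of Proposition 6

Set $G=W_1+W_2+\delta G$. Let $\mathcal K(z;z')$ be the kernel through which $\delta G(z)$ depends on $W_1$. Then

$$K_0(z,z')=\mathbb E\,\delta G(z)\delta G(z')+f_1(z')\mathcal K(z;z')+f_1(z)\mathcal K(z';z),$$

and (a) follows from C.5.

On $\mathcal C_{2k}$ the two tokens have a common angle. There, $\widehat K_0$ and its gradient measure the changes in the equal-angle density–density and momentum–density covariances. By (18), the modified density and momentum of $W_1$ are $\sigma^*$ and $w\sigma^*+j^*$ in the original coordinates, up to negligible errors. By (13), these covariances do not change. This proves (b).

For (c), note that $\bar\rho_\theta\ge H^{-C}$ on $B_{O(R)}$. The errors in (18), tested against $\psi$, are thus negligible multiples of $\|\psi\|_{L^2(\bar\rho_\theta)}$. Up to these errors,

$$\delta G(u_\psi)=\delta j(\tilde\psi)+\delta\sigma^E\big(\psi\cdot(w-\bar w)\big).$$

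By (13), the last term has variance $O(H^{-2}\|\psi\|_2^2)$. With (14), this proves the bound (4) for $G$.

For (3), split $\psi=\psi'+\psi''$ with $\psi'=(b_0\circ\Psi_\theta)\psi$. The part $\psi''$ vanishes on $B_{R/16}$. By (4) and Hölder's inequality, it contributes $O((\log H)^3H^{-2}\|\psi\|_4^2)$. Hölder's inequality also gives $\operatorname{Var}W_2(u_{\psi'})\le CH^{-1}\|\psi\|_4^2$. Replacing $\bar w$ by $w$ costs $O(H^{-2}\|\psi\|_2^2)$.

Only $j^*(b_0\tilde\psi)$ remains. Put $F=\rho^{1/2}b_0\tilde\psi$, with Fourier coefficients $F_l$, so that

$$b_0\tilde\psi=\sum_lF_l\,b_1\rho^{-1/2}e_l .$$

Use (15) in the middle band, and (14) on each of the other two sums. Up to a negligible multiple of $\|\psi\|_2^2$,

$$\operatorname{Var}j^*(b_0\tilde\psi)\le C(\log H)^3\Big(\sum_{|l|<4\Lambda}|F_l|^2+H^{-2}\|\nabla F\|_{L^2(\mathbb T)}^2\Big).$$

Since $\|\nabla F\|\le C\ell\|\psi\|_{1,4}$ and $s\ge3$, the gradient term is $O(H^{-1}\|\psi\|_{1,4}^2)$.

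Each coordinate of $F_l$ is a linear functional of $\psi\in L^2(\bar\rho_\theta)$ with bounded norm. Its squares, summed over the family $(\psi_a)$, total at most $C\|\Gamma\|_{\rm op}$. There are $O((R\Lambda)^k)$ low modes, and $(\log H)^3(R\Lambda)^k\le CH^{3k/s}$. This proves (c). □

## D FROM THE GAUSSIAN FIELD TO AN EXACT COUPLING

### D.1 Exact invisibility

**Lemma 7.** *There is a real, symmetric, invisible $K\in C_c^\infty(B_{CR})$ such that $\|K-K_0\|_\infty$ is negligible.*

*Proof.* Multiply $K_0$ by a cutoff at radius $CR$, which changes it negligibly. Its transform is then negligible outside $\Lambda/C\le|\zeta|\le H^C$. Let $\varpi$ be a difference of two dilates of $\chi$ that equals one on this annulus and is supported in a comparable one.

For $\zeta=(\zeta_0,\zeta_1)$, the minors

$$M_{ij}=\zeta_{0,i}\zeta_{1,j}-\zeta_{0,j}\zeta_{1,i}=\xi_i\eta_j-\xi_j\eta_i$$

have common zero set $\mathcal C_{2k}$. Index them by a single letter. Near the cone, write $\zeta=\zeta_\parallel+\zeta_\perp$ for the components corresponding to $\xi$ and $\eta$. Since $\xi\cdot\eta=0$, we have $\eta_j=\sum_i\xi_iM_{ij}/|\xi|^2$. Thus $\zeta_\perp=\sum_aM_an_a$, where the $n_a$ are smooth and homogeneous of degree $-1$.

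Let $\Xi$ be a smooth conic cutoff supported in $|\eta|\le|\xi|/2$ and equal to one near the cone. Define

$$\widehat g_{ab}=\varpi\,\Xi\int_0^1(1-\lambda)\,\nabla^2\widehat K_0(\zeta_\parallel+\lambda\zeta_\perp)[n_a,n_b]\,d\lambda+\mathbf 1_{a=b}\,\frac{\varpi(1-\Xi)\widehat K_0}{\sum_cM_c^2}.$$

Taylor's formula gives

$$\widehat K_0-\sum_{a,b}M_aM_b\,\widehat g_{ab}=(1-\varpi)\widehat K_0+\varpi\,\Xi\big[\widehat K_0(\zeta_\parallel)+\nabla\widehat K_0(\zeta_\parallel)\cdot\zeta_\perp\big].$$

By Proposition 6(b), the right side has negligible $L^1$ norm.

Decompose $\varpi$ dyadically, and write $\widehat K_0$ and its derivatives as integrals over $z'\in B_{CR}$. The phases in $\widehat g_{ab}$ are $-z'\cdot(\zeta_\parallel+\lambda\zeta_\perp)$ and $-z'\cdot\zeta$. By (8), $g_{ab}$ is negligible outside some $B_{C'R}$. Put

$$K=\sum_{a,b}M_a(D)M_b(D)\big[\chi(\cdot/C'R)\,g_{ab}\big],$$

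where $M_a(D)$ is the differential operator with symbol $M_a$. Then $K$ is compactly supported, and $\widehat K$ vanishes with its gradient on the cone. Also $\|K-K_0\|_\infty$ is negligible. Taking the real part and symmetrizing in the two tokens preserves these properties. □

### D.2 Proof of Theorem 2

Choose a centered cube $\mathcal Q\subset\mathbb R^{2k}$ of side $CR$ such that the supports of $K$ and of the truncated $K_0$ lie inside $\mathcal Q^2$. On $2\mathcal Q$ we have $H^{-C}\le f\le C$. Put $\kappa_1=K/(f\otimes f)$. The covariance of $G$ is nonnegative and $\kappa_1$ vanishes off $\mathcal Q^2$. Hence $I+\kappa_1$ is nonnegative on $L^2(\pi)$ up to a negligible error.

*Centering.* Let $\kappa$ be $(1-H^{-1})\kappa_1$, centered in both variables. Centering subtracts from $K$ the products of its one-token marginal with $f$. These products are invisible, so $\kappa\,\pi\otimes\pi$ is invisible. For large $H$, $I+\kappa\succeq(2H)^{-1}I$.

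*Finite rank.* Let $\mathcal E$ be spanned by the constants and the functions $P\mathbf 1_{\mathcal Q}/f$, where $P$ is a real trigonometric polynomial on $\mathcal Q$ of degree at most $H^C$. By Proposition 6(a), for a large enough exponent, the Fourier partial sum of the truncated $K_0$ has negligible uniform error. Therefore

$$\sup|\kappa(z,z')-a(z)^\top\mathsf Ka(z')|\quad\text{is negligible},$$

where $a$ is an orthonormal basis of the centered subspace of $\mathcal E$ and $\mathsf K$ is symmetric.

Every $u\in\mathcal E$ satisfies $\|u\|_\infty\le H^C\|u\|_{L^2(\pi)}$. Indeed, its constant part is controlled on $\mathcal Q^c$, which has probability at least $H^{-C}$. The other part is controlled by Cauchy–Schwarz on the coefficients of $P$. Consequently $|a|\le H^C$.

*Realization.* Theorem 4 now applies with $B=H^C\ge H$ and block size $N_0=\lceil B^{C_1}\rceil$, because a negligible error is eventually below $N_0^{-2}$. Choose $C_0$ with $H^{C_0}\ge HN_0$. All these exponents depend only on $k$ and $A$.

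Divide the $N$ tokens into independent blocks with density (5), and give the fewer than $N_0$ remaining tokens the product law. The resulting $\Pi$ is equivalent to $\Pi_0$, has token marginals $\pi$, and has a positive bounded density ratio. By (6),

$$\operatorname{Var}_\Pi\Big(N^{-1/2}\sum_iu_\psi(z_i)\Big)=\lambda\langle u_\psi,(I+\kappa_1)u_\psi\rangle+(1-\lambda)\|u_\psi\|^2,\qquad\lambda=1+O(1/H).$$

Split $\psi$ with the cutoff $\chi(\cdot/\operatorname{diam}\mathcal Q)$. For the inner part, Lemma 7 and the negligible tails of $K_0$ bound this variance by $2\operatorname{Var}G(u_\psi)+CH^{-1}\|\psi\|_2^2$. The cutoff does not increase $\|\Gamma\|_{\rm op}$, so Proposition 6(c) applies.

For the outer part, $u_\psi$ vanishes on $\mathcal Q$. Its variance is then $\|u_\psi\|^2\le C\min(\|\psi\|_2^2,H^{-2}\|\psi\|_4^2)$. This proves (3) and (4). □

## E PROOF OF THE RATE SEPARATION

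### E.1 The lower bound

Under independent pairing, the data are a randomization of $m$ independent draws from $\nu$. By convexity, $N^{-1}W_2^2(\widehat P,\nu^{\otimes N})$ is at least the squared distance from $\nu$ to the average token marginal of $\widehat P$. It suffices to bound the risk of estimating $\nu$.

Let $\delta=m^{-1/(2s+k)}$. Place $\asymp\delta^{-k}$ disjoint bumps $\varphi_j=\varphi((\cdot-y_j)/\delta)$ in the unit ball, where $\varphi\in C_c^\infty$ is nonzero and has integral zero. For small $c_1$, the laws

$$\nu_\omega=\gamma_k+c_1\delta^s\sum_j\omega_j\varphi_j,\qquad\omega_j\in\{0,1\},$$

belong to $\mathcal N_s$. Neighboring laws have $\chi^2$ divergence $O(c_1^2/m)$, so their $m$-fold products are within total variation $1/2$.

Testing against the $O(1)$-Lipschitz function $\delta\sum_j(\omega_j-\omega'_j)\varphi_j$ gives

$$W_2(\nu_\omega,\nu_{\omega'})\ge c\,\delta^{s+1+k}\|\omega-\omega'\|_1 .$$

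By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator misses a constant fraction of the coordinates in expectation, for some $\omega$. Hence $\sup_\nu\mathbb EW_2^2\ge c\,\delta^{2s+2}$, which is the first claim.

### E.2 Regularity of the model

For $\nu\in\mathcal N_s$ we have $|g|\le2A$, so $\bar\rho_\theta\asymp\gamma_k$. With $\xi\sim\gamma_k$, the angular velocity is

$$w^\nu_\theta(x)=\frac{\mathbb E[\xi\,e^{g(x\sin\theta+\xi\cos\theta)}]}{\mathbb E[e^{g(x\sin\theta+\xi\cos\theta)}]}.$$

The following bounds are uniform in $\nu$.

- **(R1)** The functions $w$ and $\nabla_xw$ are bounded. All $(x,\theta)$-derivatives of order at most $s$ are $O((1+|x|)^s)$.
- **(R2)** For every $M$, $|\partial_\theta^Mw|\le C_M((1+|x|)/\cos\theta)^M$.
- **(R3)** On $|x|\ge2$, the $x$-derivatives of every order are bounded.

For (R1), differentiate $g$. For (R2), substitute $y=x\sin\theta+\xi\cos\theta$ and differentiate the Gaussian kernel. This also gives (R3) when $\cos\theta\ge1/2$. Otherwise, subtract from $e^g$ its constant exterior value. What remains is supported on $|y|\le1$, where $|y-x\sin\theta|\ge\sqrt3-1$. All derivatives of the kernel are bounded there.

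Let $\mathcal H=\{w^{\nu'}-w^\nu:\nu'\in\mathcal N_s\}$, and write $\|h\|^2=\int_0^{\pi/2}\|h_\theta\|^2_{L^2(\gamma_k)}d\theta$. With sums over all $m$ training tokens, put

$$\|h\|_m^2=\frac1m\sum\varsigma^{-2}|h_\theta(Z_\theta)|^2,\qquad\mathcal Z(h)=\frac1m\sum\varsigma^{-2}\,h_\theta(Z_\theta)\cdot(V_\theta-w_\theta^\nu(Z_\theta)).$$

The error $\widehat h\in\mathcal H$ of least squares satisfies

$$\|\widehat h\|_m^2\le2\mathcal Z(\widehat h)+1/m. \tag{19}$$

Set $J=m^{1/(2s)}$, $H=J^{k+2}$ and $J_1=\lceil J^{\varepsilon/(4k+4)}\rceil$. Choose

$$s_0\ge\max\big\{(C_0+1)(k+2)/\tau,\ 12k(k+2)/\varepsilon\big\}.$$

This is possible because $C_0$ does not depend on $s$. Then $N\ge H^{C_0}$ and $H^{3k/s}\le J^{\varepsilon/4}$. We use the coupling of Theorem 2.

### E.3 The noise process

Fix $M\ge s$ with $J_1^{-M}\le1/m$. Partition $[0,\pi/2]$ dyadically toward $\pi/2$, until the last interval has length at most $1/m$. Divide each interval into $J_1$ equal parts. Let $\mathsf P$ be the $L^2(d\theta)$ projection onto piecewise polynomials of degree below $M$. Its range has an orthonormal basis $(P_b)$ of size $O(J_1\log m)$.

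By (R2), and by (R1) on the last interval, $|h-\mathsf Ph|\le Cm^{-1}(1+|x|)^M$. Hence

$$D_0:=\sup_{h\in\mathcal H}|\mathcal Z(h-\mathsf Ph)|\quad\text{satisfies}\quad\mathbb ED_0\le C/m .$$

Write $\mathsf Ph=\sum_bP_b(\theta)h_b(x)$, and split each $h_b$ with the cutoff $\chi(x/2)$.

- Expand the inner part in the functions $\chi(x/4)e_l$, where $(e_l)$ is now a real vector-valued Fourier basis of $[-8,8]^k$. Give these functions the weights $\lambda_l=1+(|l|/J)^{2s}$.
- Expand the outer part in orthonormal Hermite polynomials, with weights $\lambda_\alpha=1+(|\alpha|/J_1)^M$.

Denote the combined family by $(\psi_\iota,\lambda_\iota)$ and the coefficients by $h_{b\iota}$. By Bessel's inequality in $\theta$, (R1) and (R3), the inner parts have bounded total squared Sobolev norm of order $s$. The outer parts have bounded total squared Gaussian Sobolev norm of order $M$. Thus

$$\sum_{b,\iota}\lambda_\iota h_{b\iota}^2\le C(\|h\|^2+J^{-2s}+J_1^{-M})\le C(\|h\|^2+1/m).$$

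Cauchy–Schwarz gives, for all $h\in\mathcal H$,

$$|\mathcal Z(h)|\le CD_1(\|h\|+m^{-1/2})+D_0,\qquad D_1^2=\sum_{b,\iota}\lambda_\iota^{-1}\mathcal Z(P_b\psi_\iota)^2. \tag{20}$$

The inner functions $\lambda_l^{-1/2}\psi_l$ have a bounded Gram operator, and their squared $\|\cdot\|_{1,4}$ norms sum to $O(J^{k+2})=O(H)$. Apply (3) to them. Apply (4) to the Hermite functions, for which $\sum_\alpha\lambda_\alpha^{-1}=O(J_1^k)$. The triples are independent and contribute centered terms, so

$$\mathbb ED_1^2\le\frac{CJ_1\log m}m\big(H^{3k/s}+J_1^k(\log H)^3\big)\le\frac{CJ^{\varepsilon/2}(\log m)^4}m. \tag{21}$$

### E.4 The design

We show that, with probability $1-O(1/m)$,

$$\|h\|^2\le C\|h\|_m^2+C(\log m)^C/m\qquad\text{for all }h\in\mathcal H. \tag{22}$$

*Positions.* Condition on the angles $\theta_1,\dots,\theta_n$. By equivalence, the $m$ positions are independent. On $B_{\log m}\times[0,\pi/2]$, every coordinate of $h$ is within $1/m$ of a linear form $c_h\cdot\phi$. Here $\phi$ is a fixed map of dimension $m^{O(1)}$, with $|\phi|\le1$, and $|c_h|\le C(\log m)^C$. To obtain $\phi$, cut off and rescale in $x$, expand in a Fourier series in $(x,\theta)$, weight mode $l$ by a multiple of $(1+|l|)^{-k-1}$, and truncate. Bound (R1), which holds for all real $\theta$, controls $c_h$. Set $\phi=0$ outside the ball, a region of probability $O(1/m)$.

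The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) states that independent $d\times d$ matrices with $0\preceq Y_i\preceq LI$ and $\sum_i\mathbb EY_i=I$ satisfy $\sum_iY_i\succeq I/2$, except with probability $de^{-1/(8L)}$. Apply it to the whitened matrices $(\phi\phi^\top+\lambda I)/m$, with $\lambda=C\log m/m$. With probability at least $1-1/m$,

$$\frac1n\sum_{i=1}^n\|h_{\theta_i}\|^2_{L^2(\gamma_k)}\le C\|h\|_m^2+C(\log m)^C/m\qquad\text{for all }h\in\mathcal H.$$

*Angles.* Divide $[0,\pi/2]$ into equal cells, whose number is a multiple of $2s$ and whose length $\delta$ is a large multiple of $\log m/n$. With probability at least $1-1/m$, every cell contains at least $cn\delta$ angles.

In each group of $2s$ consecutive cells, take from every second cell the sampled angle that minimizes $\|h_\theta\|_{L^2(\gamma_k)}$. These $s$ nodes are $\delta$-separated. Taylor's formula and Lagrange interpolation in $L^2(\gamma_k)$ give, by (R1),

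$$\sup_{\theta\in\text{group}}\|h_\theta\|^2\le C\sum_{\text{nodes}}\|h_{\theta_i}\|^2+C\delta^{2s}.$$

Each node value is at most the average over the sampled angles in its cell. Summing over groups gives $\|h\|^2\le Cn^{-1}\sum_i\|h_{\theta_i}\|^2+C\delta^{2s}$. Since $n\ge m^\tau$ and $s\tau\ge1$, we have $\delta^{2s}=O(1/m)$. This proves (22).

### E.5 Terminal risk

Combine (19), (20) and (22), and absorb $\|\widehat h\|$ by Young's inequality. Off the event (22), use the boundedness of $\mathcal H$. By (21),

$$\mathbb E\|\widehat h\|^2\le Cm^{-1+\varepsilon/(4s)}(\log m)^C\le Cm^{-1+\varepsilon/(2s+k)} .$$

Finally, run the true and learned ODEs from the same Gaussian tokens. The learned field is uniformly Lipschitz by (R1), and the true flow has marginals $\bar\rho_\theta\le C\gamma_k$. Gronwall's inequality gives

$$N^{-1}W_2^2(\widehat P,\nu^{\otimes N})\le C\|\widehat h\|^2 ,$$

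which completes the proof of Theorem 5. □
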